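# Stratified resampling with a mean partition can be inconsistent for weakly informative observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study particle filters with $N$ particles for Feynman–Kac path integrals discretised with step $\Delta$. The latent process is an exactly simulated, uniformly elliptic diffusion with bounded Lipschitz coefficients and a positive initial density. The potential is bounded, Lipschitz and non-constant. Chopin, Singh, Soto and Vihola showed that stratified resampling with a mean partition has a limiting resampling intensity for fixed $N$. We show that this stability cannot be strengthened to consistency.

Suppose that the partition is obtained by sorting the weights, and that the potential is $C^1$ with an almost everywhere non-zero gradient. Take any bounded, uniformly continuous test function that is not a function of the potential. For large $N$ and small $\Delta$, its unnormalised estimate has variance of exact order $\min\{1,1/(N\Delta)\}$. If $N\Delta$ has a finite limit, all limit points of the particle system solve a Fleming–Viot martingale problem whose noise acts within the level sets of the potential.

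We also determine how much another partition can help when $N\Delta$ is small. For non-constant functions of an independent component ignored by the potential, every mean partition computed from the weights has mean squared error at least of order $N^{-1/2}$. One such partition attains this order for all bounded Lipschitz test functions.

## 1. Introduction

When a Feynman–Kac path integral is discretised with a small step $\Delta$, the weights of a particle filter are within $O(\Delta)$ of uniform. Chopin, Singh, Soto and Vihola [3] singled out the resampling schemes for which the probability of each non-trivial outcome, divided by $\Delta$, stays bounded and converges. We call these schemes *stable*. They include killing resampling. They also include stratified, systematic and SSP (Srinivasan sampling process) resampling applied after a *mean partition*, which is an ordering that lists the below-average weights first.

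In [3], systematic and SSP resampling are shown to have the lowest overall resampling rate of the four, and stable schemes are described as safe for weakly informative potentials. The number of particles $N$ is fixed throughout. One might hope to strengthen these results in two ways: that a stable unbiased scheme is accurate for large $N$ however small $\Delta$ is, and that the ordering of rates implies an ordering of variances. Both fail, and they fail for the same scheme.

Under the conditions on the model in Assumption 1, we prove the following.

- **Inconsistency.** Sorting the weights gives a mean partition. Let the potential $V$ be $C^1$ with $\nabla V\ne0$ almost everywhere. Theorem 10 characterises the bounded, uniformly continuous test functions that sorted stratified resampling estimates consistently in every regime. For all others the variance has order $\min\{1,1/(N\Delta)\}$, which is no better than for multinomial resampling. These include every function that is not a function of $V$, and they can include the constant function that gives the normalising constant.
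- **The large-population limit.** Theorem 8 identifies the drift and the quadratic variation of every limit point when $N\to\infty$ and $N\Delta$ has a finite limit. It allows sorting by any $C^1$ statistic whose gradient is non-zero almost everywhere.
- **The best mean partition.** For small $N\Delta$, every mean partition makes two final particles share an initial ancestor with probability at least $cN^{-1/2}$. If the partition uses only the weights, this bounds the mean squared error from below for functions of an independent component ignored by $V$. One partition attains the bound for bounded Lipschitz functions (Theorem 6).
- **Rates do not order variances.** In dimension one, let $V$ be strictly monotone, the initial state integrable and $N\Delta\to0$. Then sorted stratified resampling estimates the normalising constant with a strictly smaller asymptotic variance than the other three schemes (Proposition 7).

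Informally, stratified resampling with a mean partition overwrites each particle by its neighbour in the order at a rate proportional to $N$. This is harmless only if neighbours resemble each other. After sorting they have nearly the same weight, but the diffusion reshuffles them much faster than they are copied. They therefore behave like independent draws from a level set of $V$.

The theory for a fixed time step points the other way. Stratified resampling never has a larger conditional variance than multinomial resampling [8]. It is consistent under any ordering, which systematic resampling is not [12]. Sorting before stratifying goes back to Kitagawa [16], and its optimality properties are established in [19, 22]. Sorting by a general scalar coordinate is discussed in [22], and a one-step central limit theorem for the unsorted scheme is proved in [9]. In continuous time, low selection rates are also advocated in [2].

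The closest negative results that we know concern situations with no limiting intensity. Multinomial resampling can require $N$ to grow linearly with the number of steps [23]. Weights that fluctuate on the scale $\sqrt\Delta$ lead to slow convergence, superprocess limits or exploding variance [4, 5, 14]. Over long horizons with informative weights, shuffled stratified resampling has a Kingman genealogy [18].

Our proof of Theorem 8 follows the one-block and two-block strategy of [13]. The two-block estimate uses the second-moment argument by which one-dimensional superprocesses are shown to have densities [17].

## 2. Path integral models and particle filters

Let $z$ solve $\mathrm dz_t=b(z_t)\,\mathrm dt+\sigma(z_t)\,\mathrm dW_t$ in $\mathbb R^d$, with $z_0\sim\eta_0$. Write $L$ for its generator and $P_t$ for its semigroup. The following is in force throughout.

**Assumption 1.** The coefficients $b$ and $\sigma$ are bounded and Lipschitz, and $a=\sigma\sigma^\top$ is uniformly positive definite. The law $\eta_0$ has a strictly positive density. The potential $V\ge0$ is bounded, Lipschitz and non-constant.

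Fix a horizon $\tau>0$ and set
$$Q_tf(x)=\mathbb E_x\Big[f(z_t)e^{-\int_0^tV(z_s)\mathrm ds}\Big],\qquad \gamma_t=\eta_0Q_t,\qquad \eta_t=\gamma_t/\gamma_t(1).$$
Let $\mathcal U$ be the space of bounded, uniformly continuous functions, with the supremum norm $\|\cdot\|$. Constants $c,C>0$ may depend on the model, on $\tau$ and on the functions involved. They never depend on $N$, $\Delta$ or the time index.

We use two classical facts.

- **(F1)** The kernel $P_t$ has a continuous, strictly positive density $p_t$. With $\varphi_\Sigma$ the $\mathcal N(0,\Sigma)$ density, the parametrix construction [11, Chapters 1–2] gives
$$|p_t(x,y)-\varphi_{ta(y)}(y-x)|\le Ct^{1/4-d/2}e^{-|x-y|^2/(Ct)},\qquad 0<t\le\tau .$$
- **(F2)** Both $(P_t)$ and $(Q_t)$ are strongly continuous analytic semigroups on $\mathcal U$ [20, Section 3.1].

By (F1), $p_t$ has a Gaussian upper bound. Moreover $t\mapsto\eta_0P_t$ is continuous in total variation. To see this at $t=0$, apply (F1) and Scheffé's lemma to continuous, compactly supported approximations of the initial density. The semigroup property covers other times. The densities of $\eta_0P_t$, $t\le\tau$, therefore form a compact subset of $L^1$.

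Let $\Delta=\tau/T$ with $T\in\mathbb N$ and $\Delta\|V\|<1/2$. Put $G=e^{-\Delta V}$ and $Rf=G\,P_\Delta f$. The particle filter starts from independent $X_0^i\sim\eta_0$, $i\in[N]$, and $\eta_k^N$ denotes the empirical measure of $X_k^{1:N}$. Step $k$ has three parts.

1. Compute the weights $w_k^i=G(X_k^i)/\eta_k^N(G)$, which have mean one.
2. Draw ancestors $A_k^{1:N}$ from an *unbiased* scheme, meaning that index $i$ appears $w_k^i$ times on average.
3. Draw $X_{k+1}^i\sim P_\Delta(X_k^{A_k^i},\cdot)$ independently.

We write $\mathbb E_k$ and $\operatorname{Var}_k$ for moments conditional on everything that precedes the draw of $A_k^{1:N}$. The weights satisfy
$$e^{-\Delta\|V\|}\le w_k^i\le e^{\Delta\|V\|},\qquad 1-w_k^i=\Delta\big(V(X_k^i)-\eta_k^N(V)\big)+O(\Delta^2).\tag{1}$$

Set $Z_k=\prod_{j<k}\eta_j^N(G)\in[e^{-\tau\|V\|},1]$ and $\gamma_k^N=Z_k\eta_k^N$. The usual unbiasedness identity [6] and the Lipschitz continuity of $V$ give
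$$\mathbb E\gamma_k^N=\eta_0R^k,\qquad \mathbb E\eta_k^N\le C\eta_0P_{k\Delta},\qquad \|R^kf-Q_{k\Delta}f\|\le C\sqrt\Delta\,\|f\|.\tag{2}$$
As $\Delta\to0$, the bounded estimator $\gamma_T^N(f)$ is thus consistent for $\gamma_\tau(f)$ exactly when its variance tends to zero. Results transfer to the normalised estimator through
$$\eta_T^N(f)-\eta_\tau(f)=Z_T^{-1}\gamma_T^N\big(f-\eta_\tau(f)\big).\tag{3}$$

The variance has a standard decomposition into a mutation part and a selection part.

**Lemma 2.** Let $f$ be bounded and $l\le T$. Put $h_k=R^{l-k}f$ and $g_k=P_\Delta h_{k+1}=h_k/G$. Then $\operatorname{Var}\gamma_l^N(f)=\mathsf M+\mathsf S$, where
$$N\mathsf M=\operatorname{Var}_{\eta_0}(h_0)+\sum_{k<l}\mathbb E\Big[Z_{k+1}\gamma_k^N\big(G(P_\Delta h_{k+1}^2-g_k^2)\big)\Big]\le\eta_0R^l(f^2),$$
$$\mathsf S=\frac1{N^2}\sum_{k<l}\mathbb E\Big[Z_{k+1}^2\operatorname{Var}_k\Big(\sum_ig_k(X_k^{A_k^i})\Big)\Big].$$

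For multinomial resampling each step adds $O(1/N)$ to $\mathsf S$, so the variance is at most $C\min\{1,1/(N\Delta)\}$. Lemma 2 and the results of the next section are proved in Appendix A.

## 3. Stratified resampling with a mean partition

We drop the time index when discussing a single step. For a permutation $\varpi$ of $[N]$, write
$$g_{(j)}=g(X^{\varpi(j)}),\qquad B_j=\sum_{i\le j}w^{\varpi(i)},\qquad D_j=j-B_j .$$
By (1), $|D_j|\le N\Delta\|V\|$. Let $\beta(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part of $x$.

**Definition 3** ([3, Definition 8]). *Stratified resampling with order $\varpi$* draws independent uniform variables $U_i$ on $(0,1)$ and sets $A^{\varpi(i)}=\varpi(j)$ when $i-1+U_i\in(B_{j-1},B_j]$.

**Lemma 4.** For any order and any bounded $g$,
$$\operatorname{Var}_k\Big(\sum_ig(X^{A^i})\Big)=\sum_{j<N}\beta(D_j)\,(g_{(j+1)}-g_{(j)})^2+O(N\Delta^2\|g\|^2).$$
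The left side is also at most three times the sum on the right. Consequently, in Lemma 2,
$$\mathsf S\le C\min\{\Delta,1/N\}\sum_{k<l}\eta_0R^k(h_k^2).\tag{4}$$

A formula for general weights is given in [9, Proposition 3.3].

### 3.1. The best choice of mean partition

**Definition 5.** A *mean partition* is an order in which the weights $w^i\le1$ precede the others. A *rule* chooses a mean partition at each step as a possibly randomised function of the history, applies Definition 3, and may permute the resulting ancestors. The rule is *blind* if its choices depend only on the weights and ancestor indices generated so far.

Hoare's partition, suggested in [3], gives a blind rule. So does the *sorted rule*, which lists the weights in increasing order. A third example is the *order-preserving rule*, which keeps the index order within each of the two classes and returns the ancestors in non-decreasing order.

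Let $\mathsf C_k$ be the proportion of pairs $(i,i')\in[N]^2$ for which $X_k^i$ and $X_k^{i'}$ have the same ancestor at step $0$.

**Theorem 6.** Let $N\Delta\|V\|\le1/2$ and let $N$ be sufficiently large.

1. Every rule satisfies $\mathbb E\,\mathsf C_T\ge cN^{-1/2}$.
2. Suppose that $z=(z',z'')$ consists of two independent diffusions and that $V$ depends only on $z'$. Let $f\in\mathcal U$ be a non-constant function of $z''$. Then every blind rule satisfies
$$\mathbb E\big(\eta_T^N(f)-\eta_\tau(f)\big)^2\ge cN^{-1/2}.$$
3. For every bounded Lipschitz $f$, the order-preserving rule satisfies
$$\mathbb E\big(\eta_T^N(f)-\eta_\tau(f)\big)^2\le CN^{-1/2}.$$

The constants in parts 1 and 2 do not depend on the rule.

### 3.2. Resampling rates and variances

Let $K$ be the number of particles left without offspring in one step. Call an unbiased scheme *sparse* if $\mathbb E_kK^2\le CN\Delta$. For small $N\Delta$, killing resampling is sparse because $K$ is dominated by a binomial variable of mean $O(N\Delta)$. Systematic and SSP resampling with a mean partition are then sparse by [3, Lemma 28 and Proposition 29].

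By Lemma 2, a sparse scheme has variance $O(1/N)$ for every bounded test function. It can nevertheless lose to the sorted rule, whose overall resampling rate is higher by a factor of order $N$.

**Proposition 7.** Let $d=1$, let $V$ be strictly monotone and let $\mathbb E|z_0|<\infty$. If $N\to\infty$ and $N\Delta\to0$, then every sparse scheme satisfies
$$\liminf N\big(\operatorname{Var}_{\rm sparse}Z_T-\operatorname{Var}_{\rm sorted}Z_T\big)>0 .$$

This is a continuous-time form of the gain from sorting in one dimension [12, 16]. It relies on the weight determining the position. We next describe what happens when it does not.

## 4. Convergence to a large-population limit

Call $\theta\in C^1(\mathbb R^d)$ a *key* if $\nabla\theta\ne0$ almost everywhere. In this section, Definition 3 is applied with the particles in increasing order of $\theta$. Ties have probability zero. The choice $\theta=-V$ gives the sorted rule, which is stable by [3, Proposition 9].

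Define $\psi_0(s)=|s|$ and $\psi_\kappa(s)=\beta(\kappa s)/\kappa$ for $\kappa>0$. For a probability measure $\mu$, put
$$s_\mu(v)=\mu\big((V-\mu(V))\mathbf 1\{\theta\le v\}\big),\qquad 
\Gamma(\mu,g)=2\,\mu\Big(\psi_\kappa\big(s_\mu(\theta)\big)\,\big(g-\mu(g\mid\theta)\big)^2\Big).$$
Here $\mu(g\mid\theta)$ is the conditional expectation of $g$ given $\theta$ under $\mu$.

**Theorem 8.** Let $\theta$ be a key, and let $N\to\infty$ with $N\Delta\to\kappa\in[0,\infty)$. The processes $\mu_t^N=\eta^N_{\lfloor t/\Delta\rfloor}$ are tight in $D([0,\tau],\mathcal P(\mathbb R^d))$. Every limit point $\mu$ has the following properties.

1. Its paths are continuous and $\mu_0=\eta_0$. For each $t$, we have $\mathbb E\mu_t\le C\eta_0P_t$, and the image of $\mu_t$ under $\theta$ almost surely has a density.
2. For $g\in C_c^\infty(\mathbb R^d)$, the process
$$M_t(g)=\mu_t(g)-\eta_0(g)-\int_0^t\big[\mu_s(Lg)-\mu_s(Vg)+\mu_s(V)\mu_s(g)\big]\mathrm ds$$
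is a martingale with quadratic variation $\int_0^t\Gamma(\mu_s,g)\,\mathrm ds$.
3. For $f\in\mathcal U$, along the subsequence converging to $\mu$,
$$\operatorname{Var}\gamma_T^N(f)\to\int_0^\tau\mathbb E\Big[e^{-2\int_0^t\mu_s(V)\mathrm ds}\,\Gamma(\mu_t,Q_{\tau-t}f)\Big]\mathrm dt .$$
4. For $g\in\mathcal U$, $\mathbb E\,\Gamma(\mu_t,g)\to\Gamma(\eta_0,g)$ as $t\downarrow0$.

In particular, $\gamma_T^N(f)$ is inconsistent whenever $\Gamma(\eta_0,Q_\tau f)>0$.

The proof is in Appendix B.

**Remark 9.** The drift in part 2 is that of the exact flow $\eta_t$. The noise is that of a Fleming–Viot process [10] acting separately within each level set of the key. Noise of this kind also arises in the limit of long-range voter models on the line [21]. We do not prove that the martingale problem has a unique solution, and none of our conclusions requires it.

## 5. Estimation of Feynman–Kac measures with sorted weights

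Let $\mathcal H\subset\mathcal U$ be the closed subspace of functions that agree almost everywhere with a measurable function of $V$.

**Theorem 10.** Let $V\in C^1$ with $\nabla V\ne0$ almost everywhere. Use the sorted rule, and let $f\in\mathcal U$.

1. If $Q_tf\in\mathcal H$ for every $t\ge0$, then $\operatorname{Var}\gamma_T^N(f)\to0$ whenever $N\to\infty$ and $\Delta\to0$.
2. Otherwise there are $N_0$ and $\Delta_0>0$ such that, for all $N\ge N_0$ and $\Delta\le\Delta_0$,
$$c\min\Big\{1,\frac1{N\Delta}\Big\}\le\operatorname{Var}\gamma_T^N(f)\le C\min\Big\{1,\frac1{N\Delta}\Big\}.$$
3. If $\Delta\to0$ and $N\Delta\to\infty$, then, with $f_t=Q_{\tau-t}f$,
$$N\Delta\operatorname{Var}\gamma_T^N(f)\to\frac13\int_0^\tau\gamma_t(1)^2\,\eta_t\Big(\big(f_t-\eta_t(f_t\mid V)\big)^2\Big)\mathrm dt .$$

The condition in part 2 can often be checked without computing the semigroup.

**Corollary 11.** In the setting of Theorem 10, the following estimators have mean squared error at least $c\min\{1,1/(N\Delta)\}$ for large $N$ and small $\Delta$:

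1. the filtering estimator $\eta_T^N(f)$, for every $f\in\mathcal U\setminus\mathcal H$;
2. the normalising constant estimator $Z_T$, if $V$ has bounded derivatives up to order three and $LV\notin\mathcal H$.

Both results are proved in Appendix C.

For example, take a planar Brownian motion with a standard Gaussian initial law, and let $V(x)=2+\cos x_1+\cos2x_2$. Then $LV=-\tfrac12\cos x_1-2\cos 2x_2$ is not a function of $V$. With $N$ particles and at least $N$ time steps, the variance of $Z_T$ stays bounded away from zero as $N\to\infty$.

## 6. Discussion

The fixed-$N$ theorems of [3] are unaffected by these results. Their stability condition, however, does not control the error for large $N$. Their ordering of rates does not order the variances either. Even so, our findings support their preference for systematic and SSP resampling. When $N\Delta$ is small these schemes have variance $O(1/N)$ under any mean partition. In the setting of Theorem 6(2), stratified resampling with a blind rule has mean squared error of order $N^{-1/2}$ at best, and it need not converge at all.

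We have assumed exact transitions and a time-homogeneous Lipschitz potential, so the box potential in the experiments of [3] is not covered. We have not determined the exact error rate of Hoare's partition. Uniqueness for the martingale problem of Theorem 8 also remains open.

## Appendix A. Proofs for Sections 2 and 3

**Proof of Lemma 2.** The sequence $\gamma_k^N(h_k)$ is a martingale. Split its increment at the intermediate value $Z_{k+1}N^{-1}\sum_ig_k(X_k^{A_k^i})$. The two parts are orthogonal, and their variances give $\mathsf S$ and $\mathsf M$.

Since $Z_{k+1}\le1$ and $Gg_k^2\ge h_k^2$, the $k$th term of $N\mathsf M$ is at most $\eta_0R^{k+1}(h_{k+1}^2)-\eta_0R^k(h_k^2)$. The sum telescopes. ∎

**Proof of Lemma 4.** With $K_j=\#\{i:i-1+U_i>B_j\}$,
$$\sum_ig(X^{A^i})=Ng_{(1)}+\sum_{j<N}(g_{(j+1)}-g_{(j)})K_j .$$
The count $K_j$ depends only on the uniform variable of the stratum containing $B_j$. Its variance is $\beta(B_j)=\beta(D_j)$.

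All weights exceed $1/2$, so only consecutive counts can be correlated. This gives the factor three. If $B_j$ and $B_{j+1}$ have the same integer part, the covariance is
$$\{B_j\}(1-\{B_{j+1}\})\le(1-w^{\varpi(j+1)})^2\le C\Delta^2.$$
Finally, (4) follows from $\beta(D_j)\le C\min\{N\Delta,1\}$ and (2). ∎

We record two further facts. First, if $f$ is bounded and Lipschitz, so are the functions $R^kf$, $k\le T$, uniformly in $\Delta$. This follows by driving two copies of the diffusion with the same Brownian motion.

Second, under the hypothesis of Theorem 6, a mean partition has $0\le D_j\le1/2$. Independently over $j$, the ancestor $A^{\varpi(j)}$ is then $\varpi(j+1)$ with probability $D_j$ and $\varpi(j)$ otherwise, as in [3, Lemma 26]. For a set $F$ of particles, let $\partial F$ consist of the $j<N$ such that exactly one of $\varpi(j),\varpi(j+1)$ lies in $F$. The set $F'$ of offspring of $F$ satisfies
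$$e^{-C\Delta}|F|\le\mathbb E_k|F'|\le e^{C\Delta}|F|,\qquad \operatorname{Var}_k|F'|\ge\frac12\sum_{j\in\partial F}D_j,\qquad \big||F'|-|F|\big|\le|\partial F|.\tag{5}$$

**Proof of Theorem 6(1).** Group the particles into families according to their initial ancestor. Let $\mathcal I_k$ be the set of $j$ such that $\varpi(j)$ and $\varpi(j+1)$ belong to different families at step $k$. Summing (5) over families gives
$$\mathbb E\,\mathsf C_{k+1}\ge e^{-C\Delta}\,\mathbb E\,\mathsf C_k+N^{-2}\,\mathbb E\sum_{j\in\mathcal I_k}D_j .$$
With $x=\mathbb E\,\mathsf C_T$, it follows that
$$\max_k\mathbb E\,\mathsf C_k\le Cx,\qquad x\ge cN^{-2}\sum_{k<T}\mathbb E\sum_{j\in\mathcal I_k}D_j .\tag{6}$$

For $g\in\{V,V^2\}$, Lemma 2, (2) and (4) give
$$\mathbb E\big(\eta_k^N(g)-\eta_0(g)\big)^2\le C(k\Delta+1/N).$$
Hence there is $t_0\in(0,\tau)$ such that, for large $N$ and $k\Delta\le t_0$, the event $E_k=\{\operatorname{Var}_{\eta_k^N}(V)\ge\frac12\operatorname{Var}_{\eta_0}(V)\}$ has probability at least $1/2$.

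On $E_k$, (1) gives $\max_jD_j=\frac12\sum_i|w^i-1|\ge cN\Delta$. Also $D_0=0$ and $|D_{j+1}-D_j|\le C\Delta$. There is therefore a run of at least $c_1N$ consecutive positions on which $D_j\ge c_2N\Delta$. By the Cauchy–Schwarz inequality this run meets at least $c_1^2/\mathsf C_k$ families. It thus contains at least $c_1^2/\mathsf C_k-1$ elements of $\mathcal I_k$.

A second use of Cauchy–Schwarz gives $\mathbb E[\mathbf 1_{E_k}/\mathsf C_k]\ge\mathbb P(E_k)^2/\mathbb E\,\mathsf C_k\ge c/x$. Inserting these bounds in (6) yields $x\ge cN^{-1}(c_3/x-1)_+$. Either $x\ge c_3/2$ or $x^2\ge c/N$, and the claim follows. ∎

**Proof of Theorem 6(2).** Condition on all ancestor indices and all $z'$-coordinates. Because the rule is blind, the $z''$-coordinates form a Markov chain indexed by the genealogical forest, with independent roots.

The values of $f$ at two unrelated final particles are then uncorrelated. If the two ancestral lines last coincide at time $s$, the covariance is
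$$\operatorname{Var}\big(P_{\tau-s}f(z_s)\big)\ge\operatorname{Var}_{\eta_0}(P_\tau f),$$
since $P_{\tau-s}f(z_s)$ is a martingale. The mean squared error is therefore at least $\operatorname{Var}_{\eta_0}(P_\tau f)\,\mathbb E\,\mathsf C_T$.

The first factor is positive. Otherwise $P_tf$ would be constant for all $t\ge\tau$, and $f$ would be constant by (F2). ∎

**Proof of Theorem 6(3).** By (2), (3) and Lemmas 2 and 4, it suffices to prove
$$\mathbb E\sum_{k<T}\sum_{j<N}D_j\min\{1,\ell_{k,j}^2\}\le CN^{3/2},\qquad \ell_{k,j}=\big|X_k^{\varpi(j+1)}-X_k^{\varpi(j)}\big|.\tag{7}$$

*Step 1: the descendants of one particle.* Fix a particle and condition on the history up to its step. Let $F_i$ be its set of descendants $i$ steps later, and put $q_i=\sum_{j\in\partial F_i}D_j$. We claim that, over any $m$ steps within the horizon,
$$\mathbb E\sum_{i<m}q_i\le C\Lambda,\qquad \Lambda=1+\sqrt{Nm\Delta}.\tag{8}$$

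Ancestors are returned in non-decreasing order, so $F_i$ is an interval of indices. It occupies at most two runs of $\varpi$. Thus $|\partial F_i|\le4$ and $q_i\le CN\Delta$.

Let $\zeta$ be the first $i$ with $|F_i|\ge\Lambda$. By (5), $e^{-Ci\Delta}|F_i|$ is a supermartingale. Therefore $\mathbb P(\zeta<m)\le C/\Lambda$, and
$$\mathbb E|F_{i\wedge\zeta}|^2\le(\Lambda+4)\,\mathbb E|F_{i\wedge\zeta}|\le C\Lambda .$$
Again by (5), the conditional mean of $|F_{i+1}|^2-|F_i|^2$ is at least $q_i/2-C\Delta|F_i|^2$. Summing shows that the steps before $\zeta$ contribute at most $C\Lambda$ to (8). The remaining steps contribute at most $CNm\Delta/\Lambda\le C\Lambda$.

*Step 2: neighbours that are far apart.* Fix $r\in[N^{-1/2},1]$. Call all initial particles *founders*. Recursively, call a later particle a founder if the latest founder among its strict ancestors is more than $r$ away, or lived at least $r^2$ time units earlier.

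Along one trajectory of the diffusion, each waiting time between founders is at least $cr^2$ with conditional probability at least $1/2$. The trajectory therefore has at most $Cr^{-2}$ founders on average. Mean offspring numbers are at most $e^{\Delta\|V\|}$, so the whole system has at most $CNr^{-2}$ founders on average.

Every particle is within $r$ of its latest founder, which may be itself. If $\ell_{k,j}>2r$, the two particles have different latest founders. Take the more recent of these, or either one in case of a tie. It cannot be an ancestor of both particles. Hence $j\in\partial F$, where $F$ is the set of descendants of a founder of age less than $r^2$. Applying (8) with $m\le\lceil r^2/\Delta\rceil$ gives
$$\mathbb E\sum_{k,j}D_j\mathbf 1\{\ell_{k,j}>2r\}\le CNr^{-2}\cdot r\sqrt N=CN^{3/2}/r .$$

Finally, $\min\{1,\ell^2\}\le C/N+C\sum_rr^2\mathbf 1\{\ell>2r\}$, where the sum runs over dyadic $r\in[N^{-1/2},1]$. Since $\sum_{k,j}D_j\le CN^2$, this proves (7). ∎

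**Proof of Proposition 7.** For the sorted rule, let $H_k$ be the distribution function of $\eta_k^N$. Let $\ell_k(x)$ be the length of the gap between particles that contains $x$. Since $D_j\le C\Delta\min\{j,N-j\}$, Lemma 4 gives, for bounded Lipschitz $f$ and any $l\le T$,
$$N\mathsf S\le C\Delta\sum_{k<T}\int\mathbb E\Big[\min\{H_k(x),1-H_k(x)\}\min\{1,\ell_k(x)\}\Big]\mathrm dx .$$
By (2), the integrand is bounded by the integrable function $C\,\mathbb P(\sup_{t\le\tau}|z_t|\ge|x|)$. The variance is therefore $O(1/N)$, and $\eta^N_{\lfloor t/\Delta\rfloor}\to\eta_t$ in probability. Since $\eta_t$ charges every interval, $\ell_{\lfloor t/\Delta\rfloor}(x)\to0$ in probability. Dominated convergence now gives $N\mathsf S\to0$.

Take $f=1$ and $l=T$. For both schemes, $\max_k\operatorname{Var}Z_k=O(1/N)$. Also $0\le P_\Delta h_{k+1}^2-g_k^2\le C\Delta$. We may thus replace $Z_{k+1}$ by its mean in $N\mathsf M$, at a cost of $o(1)$. By (2), the resulting expression does not depend on the scheme.

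It remains to bound $\mathsf S$ from below for the sparse scheme. The variable $\xi=\sum_i\big(g_k(X_k^{A_k^i})-g_k(X_k^i)\big)$ vanishes outside an event of conditional probability at most $CN\Delta$. Cauchy–Schwarz gives
$$\operatorname{Var}_k\xi\ge\Big(\frac1{CN\Delta}-1\Big)(\mathbb E_k\xi)^2,$$
an elementary form of the kinetic uncertainty relation [7]. By (1), $\mathbb E_k\xi=-N\Delta\big(\operatorname{Cov}_{\eta_k^N}(V,g_k)+O(\Delta)\big)$. Hence
$$\liminf N\mathsf S\ge c\int_0^\tau\operatorname{Cov}_{\eta_t}(V,Q_{\tau-t}1)^2\,\mathrm dt .$$
The integral is positive because $Q_u1=1-uV+o(u)$ uniformly. ∎

## Appendix B. Proof of Theorem 8

### B.1. Notation and outline

Until the end of Proposition 14 we assume only that $N\to\infty$ and $\Delta\to0$.

For $\delta\in\{1,\frac12,\frac14,\dots\}$, a *$\delta$-bin* is an interval $[i\delta,(i+1)\delta)$ with $i\in\mathbb Z$. For a finite signed measure $\nu$ on $\mathbb R$, let $\Pi_\delta\nu$ be the function equal to $\nu(I)/\delta$ on each $\delta$-bin $I$. We identify absolutely continuous measures with their densities and write $\theta_*$ for the image under $\theta$. Define the histogram
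$$\rho_k^\delta[g]=\Pi_\delta\,\theta_*(g\eta_k^N).$$

Put $\lambda=\max\{\Delta,1/N\}$, and let $\delta_N$ be the largest dyadic width with $N\delta_N\le\lambda^{-1/8}$. Then
$$N\delta_N\to\infty,\qquad \lambda N\delta_N\to0,\qquad \delta_N\le N^{-7/8}.\tag{9}$$
We call the $\delta_N$-bins *fine*, and set $n=\lceil N^{-3/2}/\Delta\rceil$. Note that $n\Delta\to0$.

The proof has four steps.

- Lemma 12 shows that fine histograms are close to histograms of a fixed small width.
- Lemma 13 shows that the particles in a fine bin behave as if randomly ordered.
- Proposition 14 combines the two to replace squared differences of neighbours by conditional variances.
- Tightness and a passage to the limit finish the argument.

### B.2. The proof

**Lemma 12.** For bounded measurable $g$,
$$\lim_{\delta\to0}\limsup_{N\to\infty}\max_{l\le T}\mathbb E\big\|\rho_l^{\delta_N}[g]-\rho_l^\delta[g]\big\|_1=0 .$$

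*Proof.* Since $Z_l\ge c$, we may work with $\gamma_l^N$ in place of $\eta_l^N$. The open set $\{\nabla\theta\neq0\}$ has full measure. It therefore contains a compact set $\mathcal K$ with $\sup_{t\le\tau}\eta_0P_t(\mathcal K^c)$ as small as we please. By (2), we may assume that $g$ vanishes outside such a $\mathcal K$.

For $j\ge1$, let $q_{j,x}$ be the density of $\theta_*(gR^j(x,\cdot))$. Cover $\mathcal K$ by finitely many bi-Lipschitz $C^1$ charts whose first coordinate is $\theta$. Integrating the Gaussian upper bound over the other $d-1$ coordinates gives
$$\|q_{j,x}\|_\infty\le C(j\Delta)^{-1/2},\qquad\|q_{j,x}\|_1\le C.\tag{10}$$

Fix $u\in(0,\min\{1,\tau\})$. By (F1), the map $y\mapsto g\,p_u(y,\cdot)$ is continuous into $L^1$ and vanishes at infinity. Its range is thus relatively compact, so
$$e_u(\delta):=\sup_y\big\|(1-\Pi_\delta)\theta_*(gP_u(y,\cdot))\big\|_1\to0\qquad(\delta\to0).$$
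Suppose that $\Delta\le u\le j\Delta$. Dropping the potential during the last $u$ time units changes $R^j(x,\cdot)$ by at most $Cu$ in total variation. It leaves a subprobability mixture of the measures $P_u(y,\cdot)$. Hence
$$\|(1-\Pi_\delta)q_{j,x}\|_1\le Cu+e_u(\delta)\qquad(j\Delta\ge u).\tag{11}$$

For $v\in\mathbb R$, let $J(v)$ and $I(v)$ be the fine bin and the $\delta$-bin containing $v$. Set
$$f_v(x)=g(x)\big[\delta_N^{-1}\mathbf 1\{\theta(x)\in J(v)\}-\delta^{-1}\mathbf 1\{\theta(x)\in I(v)\}\big].$$
We must bound $\int\mathbb E|\gamma_l^N(f_v)|\,\mathrm dv$, and the integrand vanishes outside a fixed bounded interval. For $\delta_N\le\delta$,
$$\int f_v(x)^2\,\mathrm dv\le C/\delta_N,\qquad R^jf_v(x)=\big[\Pi_{\delta_N}(1-\Pi_\delta)q_{j,x}\big](v).$$
Apply Lemma 2 and (4) to $f_v$ and integrate over $v$. Using (10), (11) and $\|\cdot\|_2^2\le\|\cdot\|_\infty\|\cdot\|_1$, we obtain
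$$\begin{aligned}\int\operatorname{Var}\gamma_l^N(f_v)\,\mathrm dv&\le\frac C{N\delta_N}+C\Delta\sum_{j=1}^T\sup_x\|(1-\Pi_\delta)q_{j,x}\|_2^2\\&\le\frac C{N\delta_N}+C\big(\sqrt u+e_u(\delta)\big).\end{aligned}$$

It remains to bound the mean, $\int|\eta_0R^lf_v|\,\mathrm dv$. If $l\Delta\ge u$, this is at most $Cu+e_u(\delta)$ by (11). Otherwise it is at most
$$\|(1-\Pi_\delta)\theta_*(g\eta_0)\|_1+Cu+C\sup_{t\le u}\|\eta_0P_t-\eta_0\|_{\rm TV}.$$
Let $N\to\infty$, then $\delta\to0$, and then $u\to0$. ∎

Now fix $g\in\mathcal U$ and a step $k$. For an occupied fine bin $J$, let $n_J$ be the number of particles with key in $J$, and let $v_J$ be the empirical variance of $g$ over them. Let $S_J$ be the sum of $(g_{(j+1)}-g_{(j)})^2$ over the consecutive pairs with both keys in $J$.

**Lemma 13.** With the sum taken over occupied fine bins,
$$\max_{n\le k\le T}\frac1N\,\mathbb E\sum_J\big(1+|S_J-2n_Jv_J|\big)\to0 .$$

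*Proof.* All estimates below are uniform in $k$. For $M\ge1$, the number of occupied bins is at most $CM/\delta_N$ plus the number of particles with $|\theta|>M$. Its mean is therefore $o(N)$ by (2) and (9).

*Step 1: removing resampling.* Put $\varepsilon=n\Delta$ and $\xi^i=X_{k-n}^{A_{k-n}^i}$. There are $n$ mutations and $n-1$ resamplings between $\xi^{1:N}$ and $X_k^{1:N}$. Realise the mutations with independent noise variables attached to the indices. Let $Y^i$ be the result of applying the same $n$ noise variables to $\xi^i$ without resampling. Given $\xi^{1:N}$, the $Y^i$ are independent with laws $P_\varepsilon(\xi^i,\cdot)$.

In one resampling, $A^{\varpi(j)}\ne\varpi(j)$ with probability at most $|D_{j-1}|+|D_j|\le CN\Delta$. Consequently
$$\mathbb P(Y^i\ne X_k^i)\le CN(n-1)\Delta\le CN^{-1/2}.$$

*Step 2: flattening the keys.* Let $\alpha_N(x)$ be the total variation distance between $\theta_*P_\varepsilon(x,\cdot)$ and its image under $\Pi_{\delta_N}$. Fix $x$ with $\nabla\theta(x)\ne0$, and complete $\theta$ to a $C^1$ chart near $x$. By (F1), a change of variables and Scheffé's lemma, the law of $(\theta(z_\varepsilon)-\theta(x))/\sqrt\varepsilon$ under $\mathbb P_x$ converges in total variation to a non-degenerate Gaussian. Since $\delta_N/\sqrt\varepsilon\le N^{-1/8}$, we get $\alpha_N(x)\to0$.

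The mean empirical measure of $\xi^{1:N}$ is at most $C\eta_0P_{(k-n)\Delta}$, and these densities lie in a compact subset of $L^1$. Thus $\sum_i\mathbb E\alpha_N(\xi^i)=o(N)$. Independent maximal couplings now give variables $\tilde\theta^i$ that are conditionally independent given $\xi^{1:N}$, with densities constant on fine bins. By Step 1 and the uniform continuity of $g$,
$$\sum_i\mathbb P\big(\tilde\theta^i\ne\theta(X_k^i)\big)=o(N),\qquad\sum_i\mathbb E|g(\xi^i)-g(X_k^i)|=o(N).$$

*Step 3: random order within bins.* Regard $\sum_J|S_J-2n_Jv_J|$ as a function of the list of pairs $(\theta(X_k^i),g(X_k^i))$. Replacing one pair changes it by at most $C$. Changing one value of $g$ by an amount $y$ changes it by at most $C|y|$. At an expected cost of $o(N)$, we may therefore use the list $(\tilde\theta^i,g(\xi^i))$ instead. This list also occupies $o(N)$ bins on average.

Given $\xi^{1:N}$ and the bins of all the $\tilde\theta^i$, the order within each bin is uniformly random. If $n_J\ge2$, each of the $n_J-1$ terms of $S_J$ has mean $2n_Jv_J/(n_J-1)$. So $S_J$ has mean $2n_Jv_J$, which is also true for $n_J=1$.

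Terms at disjoint pairs of positions have covariance $O(1/n_J)$, so $S_J$ has variance $O(n_J)$. The expected sum is thus at most $C\,\mathbb E\sum_J\sqrt{n_J}$. This is $o(N)$ by Cauchy–Schwarz. ∎

Let $v_j^\delta$ be the empirical variance of $g$ over the particles in the $\delta$-bin of particle $\varpi(j)$. Let $\mathcal A$ be the set of sequences with $|a_j|\le1$ and $|a_{j+1}-a_j|\le\lambda$.

**Proposition 14.** For $g\in\mathcal U$,
$$\lim_{\delta\to0}\limsup_{N\to\infty}\max_{n\le k\le T}\mathbb E\sup_{(a_j)\in\mathcal A}\Big|\frac1N\sum_{j<N}a_j\big[(g_{(j+1)}-g_{(j)})^2-2v_j^\delta\big]\Big|=0 .$$

*Proof.* Let $\mathcal E=\sum_{p=0}^2\|\rho_k^{\delta_N}[g^p]-\rho_k^\delta[g^p]\|_1$. The mean of $g^p$ over a bin is the ratio of the histograms of $g^p$ and of $1$. If $r_0,r_0'>0$ and $|r_p'|\le\|g\|^pr_0'$, then
$$r_0\,|r_p/r_0-r_p'/r_0'|\le|r_p-r_p'|+\|g\|^p|r_0-r_0'|.$$
It follows that $N^{-1}\sum_j|v_j^{\delta_N}-v_j^\delta|\le C\mathcal E$.

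Since $\rho_k^\delta[1]\le1/\delta$, the fine bins with $n_J>2N\delta_N/\delta$ contain at most $2N\mathcal E$ particles. On every other fine bin, a sequence in $\mathcal A$ varies by at most $2\lambda N\delta_N/\delta$. The supremum is therefore at most
$$C\mathcal E+\frac{C\lambda N\delta_N}\delta+\frac CN\sum_J\big(1+|S_J-2n_Jv_J|\big).$$
Now apply (9) and Lemmas 12 and 13. ∎

**Proof of Theorem 8.** Put
$$s_j=\frac1N\sum_{i\le j}\big(V_{(i)}-\eta_k^N(V)\big),\qquad \Gamma_k^N(g)=\frac1N\sum_{j<N}\psi_\kappa(s_j)\,(g_{(j+1)}-g_{(j)})^2 .$$
By (1), $D_j=N\Delta(s_j+O(\Delta))$. The functions $\psi_{N\Delta}$ are $1$-Lipschitz and converge to $\psi_\kappa$ locally uniformly. Lemma 4 thus gives, uniformly over configurations and bounded sets of $g$,
$$\operatorname{Var}_k\Big(\frac1N\sum_ig(X_k^{A_k^i})\Big)=\Delta\big(\Gamma_k^N(g)+o(1)\big).\tag{12}$$
On bounded sets of $g$, both $\Gamma_k^N(g)$ and $\Gamma(\mu,g)$ are uniformly bounded and uniformly Lipschitz in $g$.

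*Tightness.* Let $g\in C_c^\infty$. Given the past, the increment $\eta_{k+1}^N(g)-\eta_k^N(g)$ has mean
$$\Delta\big[\eta_k^N(Lg)-\eta_k^N(Vg)+\eta_k^N(V)\eta_k^N(g)+o(1)\big].$$
Its variance is $\Delta(\Gamma_k^N(g)+o(1))$. This follows from (12) applied to $P_\Delta g$, because mutation adds only $O(\Delta/N)$.

The increment is an average of conditionally independent bounded terms. Its fourth central moment is therefore at most $C(\Delta^2+\Delta N^{-2})=o(\Delta)$. Aldous's criterion [1] shows that the processes $\mu^N_\cdot(g)$ are tight, and the fourth moment bound shows that their limits are continuous.

Let $\chi\in C_c^\infty$ take values in $[0,1]$ and equal one near the origin. For $r\geq1$, the function $\chi_r=1-\chi(\cdot/r)$ satisfies
$$\mathbb E_k\,\eta_{k+1}^N(\chi_r)\le e^{C\Delta}\big(\eta_k^N(\chi_r)+C\Delta/r\big).$$
The supermartingale maximal inequality gives $\mathbb P(\max_k\eta_k^N(\chi_r)>y)\le C(\eta_0(\chi_r)+1/r)/y$. This yields compact containment, so $\mu^N$ is tight by Jakubowski's criterion [15].

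*Part 1.* The bound on $\mathbb E\mu_t$ follows from (2). It implies that $\theta_*\mu_t$ almost surely gives no mass to endpoints of bins. By Lemma 12 and Fatou's lemma, the histograms $\Pi_\delta\theta_*\mu_t$ are Cauchy in $L^1(\mathbb P\otimes\mathrm dv)$. Their limit is a density of $\theta_*\mu_t$.

*Parts 2 and 3.* Define
$$\Gamma^\delta(\mu,g)=2\sum_I\operatorname{Var}_\mu(g\mid\theta\in I)\;\mu\big(\psi_\kappa(s_\mu(\theta))\mathbf 1\{\theta\in I\}\big),$$
where $I$ runs over the $\delta$-bins of positive mass. The sequence $\psi_\kappa(s_j)$ lies in $C\mathcal A$. Proposition 14 therefore gives
$$\omega(\delta):=\limsup_{N\to\infty}\max_{n\le k\le T}\mathbb E\big|\Gamma_k^N(g)-\Gamma^\delta(\eta_k^N,g)\big|\to0\qquad(\delta\to0).\tag{13}$$

Suppose that $\theta_*\mu$ has no atoms. If $\mu'\to\mu$ weakly, then $s_{\mu'}\to s_\mu$ uniformly, and the moments on each bin converge. Hence $\Gamma^\delta(\cdot,g)$ is continuous at $\mu$. Moreover $\Gamma^\delta(\mu,g)\to\Gamma(\mu,g)$ boundedly as $\delta\to0$, by martingale convergence.

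Consider the discrete martingale associated with $\eta_k^N(g)$, and its square minus its predictable quadratic variation. Both are uniformly bounded. In their martingale identities, replace $\Gamma_k^N$ by $\Gamma^\delta$ using (13). The first $n$ steps contribute $O(n\Delta)=o(1)$. Letting $N\to\infty$ and then $\delta\to0$ proves part 2.

Next, Lemma 2 and (12) give
$$\operatorname{Var}\gamma_T^N(f)=\Delta\sum_{k<T}\mathbb E\big[Z_{k+1}^2\Gamma_k^N(g_k)\big]+o(1).$$
Fix $t\in(0,\tau)$ and take $k=\lfloor t/\Delta\rfloor$. Then $g_k\to Q_{\tau-t}f$ uniformly, and $Z_{k+1}=\exp(-\int_0^t\mu_s^N(V)\,\mathrm ds)+O(\Delta)$. The same replacement identifies the limit of the $k$th expectation. Dominated convergence in $t$ proves part 3.

*Part 4.* For $t>0$, (13) implies $\mathbb E|\Gamma^{\delta'}(\mu_t,g)-\Gamma^\delta(\mu_t,g)|\le\omega(\delta')+\omega(\delta)$. Letting $\delta'\to0$ gives
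$$\sup_{0<t\le\tau}\mathbb E|\Gamma(\mu_t,g)-\Gamma^\delta(\mu_t,g)|\le\omega(\delta).$$
For fixed $\delta$, path continuity gives $\Gamma^\delta(\mu_t,g)\to\Gamma^\delta(\eta_0,g)$ as $t\downarrow0$. Now let $\delta\to0$.

The final assertion follows from parts 3 and 4, because the integrand in part 3 is then positive for small $t$. ∎

## Appendix C. Proofs for Section 5

**Proof of Theorem 10.** We use the key $\theta=-V$. The upper bound in part 2 holds for every bounded $f$, by Lemma 2 and (4). For the other claims it suffices to consider sequences with $N\to\infty$, $\Delta\to0$ and $N\Delta\to\kappa\in[0,\infty]$. In particular, a failure of the uniform lower bound would give such a sequence along which the variance is $o(\min\{1,1/(N\Delta)\})$.

*The case $\kappa<\infty$.* Pass to a subsequence with limit $\mu$, as in Theorem 8. The measure $\mathbb E\mu_t$ is absolutely continuous. Hence, for each $t$, almost surely,
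$$\Gamma(\mu_t,g+g')=\Gamma(\mu_t,g)\qquad\text{whenever }g'\in\mathcal H\text{ is fixed}.\tag{14}$$
Under the hypothesis of part 1, the limit in Theorem 8(3) is therefore zero.

We next check that $\Gamma(\eta_0,g)>0$ for $g\in\mathcal U\setminus\mathcal H$. The range of $\theta$ is an interval, on which $\theta_*\eta_0$ has full support and no atoms. On this interval $s_{\eta_0}$ increases strictly up to $-\eta_0(V)$ and then decreases strictly. The function $\psi_\kappa$ has finitely many zeros in any bounded set. So $\psi_\kappa(s_{\eta_0}(\theta))>0$ almost everywhere, and the claim follows because $\eta_0$ has a positive density.

Now assume the hypothesis of part 2. By (F2),
$$Q_{\tau-t}f=\sum_{m\ge0}t^m\phi_m$$
in $\mathcal U$ for small $|t|$. Suppose that every $\phi_m$ lay in $\mathcal H$. The analytic map $u\mapsto Q_uf+\mathcal H$ into $\mathcal U/\mathcal H$ would then vanish near $\tau$. It would thus vanish for all $u>0$, and also for $u=0$ by continuity. This contradicts the hypothesis.

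Let $m$ be the first index with $\phi_m\notin\mathcal H$. By (14) and Theorem 8(4),
$$t^{-2m}\,\mathbb E\,\Gamma(\mu_t,Q_{\tau-t}f)=\mathbb E\,\Gamma(\mu_t,\phi_m)+O(t)\to\Gamma(\eta_0,\phi_m)>0\qquad(t\downarrow0).$$
The limit in Theorem 8(3) is therefore positive.

*The case $\kappa=\infty$.* Part 1 follows from the upper bound. The same bound at intermediate times shows that, for $k=\lfloor t/\Delta\rfloor$, we have $\eta_k^N\to\eta_t$ and $Z_{k+1}\to\gamma_t(1)$ in probability. By Lemmas 2 and 4,
$$N\Delta\operatorname{Var}\gamma_T^N(f)=\Delta\sum_{k<T}\mathbb E\Big[\frac{Z_{k+1}^2}N\sum_{j<N}\beta(D_j)\big((g_k)_{(j+1)}-(g_k)_{(j)}\big)^2\Big]+O(\Delta).\tag{15}$$
Fix $t\in(0,\tau)$. Then $g_k\to f_t$ uniformly, and the sequence $\beta(D_j)$ lies in $C\mathcal A$. By Proposition 14 with $g=f_t$, we may replace the squared differences by $2v_j^\delta$. The error vanishes as $N\to\infty$ and then $\delta\to0$.

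We claim that, when $j$ runs over the positions of the particles in a fixed $\delta$-bin,
$$\frac1N\sum_j\Big(\beta(D_j)-\frac16\Big)\to0\quad\text{in probability}.\tag{16}$$
Let $\mathsf B$ be a primitive of $\beta-1/6$. It is periodic, hence bounded. The increments $e_j=D_{j+1}-D_j$ are $O(\Delta)$, and they are monotone in $j$ because the weights are sorted. For $e_j\ne0$,
$$\beta(D_j)-\frac16=\frac{\mathsf B(D_{j+1})-\mathsf B(D_j)}{e_j}+O(\Delta).$$
Fix $\epsilon>0$. On each of the ranges $e_j\ge\epsilon\Delta$ and $e_j\le-\epsilon\Delta$, summation by parts bounds the sum by $C/(\epsilon\Delta)+CN\Delta=o(N)$. By (1), the remaining positions correspond to particles with $|V-\eta_k^N(V)|\le2\epsilon$. Their limiting proportion tends to zero with $\epsilon$, because $V$ has no atoms under $\eta_t$. This proves (16).

Only finitely many $\delta$-bins meet the range of $\theta$. By (16),
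$$\frac2N\sum_j\beta(D_j)v_j^\delta\to\frac13\sum_I\eta_t(\theta\in I)\operatorname{Var}_{\eta_t}(f_t\mid\theta\in I)$$
in probability. Letting $\delta\to0$ and using dominated convergence in (15) proves part 3.

Each $\eta_t$ is equivalent to Lebesgue measure. If the limit in part 3 vanishes, then $Q_uf\in\mathcal H$ for almost every $u\in(0,\tau)$, and hence for every $u\ge0$ by (F2). Under the hypothesis of part 2 the limit is therefore positive. ∎

**Proof of Corollary 11.** If $f\notin\mathcal H$, then $f-\eta_\tau(f)\notin\mathcal H$. Part 1 follows from Theorem 10(2) and (3). For part 2, Itô's formula gives, uniformly as $t\downarrow0$,
$$Q_t1=1-tV+\tfrac12t^2(V^2-LV)+o(t^2).$$
If every $Q_t1$ belonged to the closed space $\mathcal H$, so would $LV$. Hence Theorem 10(2) applies to $f=1$. ∎
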